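# A MULTIRATE STOCHASTIC COLLOCATION ALGORITHM AND THE COMPLEXITY OF CONVEX RISK-AVERSE OPTIMIZATION OF PDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of PDE solves needed to minimize a risk measure of an uncertain cost over a bounded convex set of controls. The cost is convex in the control, and it and its first three control derivatives are smooth in the uncertain parameters. We give an accelerated algorithm that runs on a hierarchy of sparse grids and does not require any level to be convex. If level $k$ is visited $T_k$ times, the error is at most $162\sum_k\delta_k/T_k^2$ plus a discretization error, where $\delta_k$ measures the second and third derivatives of the $k$th increment. The constant is the same for any number of levels and any convex risk measure. For a coherent risk measure and a smoothness class in which one risk evaluation to accuracy $\varepsilon$ takes $n(\varepsilon)\asymp\varepsilon^{-1/\nu}$ samples, $\nu\ne2$, we deduce that the deterministic black-box complexity of minimization is $\Theta(\varepsilon^{-1/2}+n(\varepsilon))$. This formula can fail for $\nu=2$. We also show that nonconvex levels do occur: for generic continuous diffusion coefficients, every sparse grid with a negative weight makes the unconstrained elliptic control problem unbounded below for small control penalties.

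**Key words.** PDE Optimization, Risk Measures, Multilevel, Sparse Grids, Complexity

**AMS subject classifications.** 49M41, 65K05, 65N35, 65Y20, 90C15

**1. Introduction.** An optimization problem governed by a partial differential equation (PDE) with uncertain coefficients is expensive for two reasons. The optimizer needs many iterations, and each evaluation of the objective function needs many samples. This work asks whether these costs must be multiplied or can be added. We consider

$$\min_{z\in\mathcal Z_{\rm ad}}\ \widehat J(z)=\mathcal R(f(z,\cdot))+\psi(z), \tag{1.1}$$

where $f(z,y)$ is the cost of the control $z$ at the parameter $y$, $\mathcal R$ is a risk measure, and $\psi$ is a control penalty such as $\frac\alpha2\|z\|^2$.

For the expected value, Kouri [7] applied MG/OPT [13] to a hierarchy of sparse grids and observed large savings. That paper bounds the work of a V-cycle and gives an explicit error bound for two levels. It notes that negative quadrature weights might destroy convexity, and its error bounds assume that every level has a positive-definite Hessian. Concern about negative weights has led later authors to positive rules [6, 17] or to combinations of separately computed controls [16].

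Other methods reduce the sampling cost through variance reduction [12], multilevel Monte Carlo [2, 21], or increasing accuracy [22]. Paing and Jacot [19] show that randomized minimization costs one gradient evaluation when accuracy $\delta$ costs $\delta^{-\gamma}$ with $\gamma>2$, a regime far from that of sparse grids. For general risk measures and $Q$ scenarios, the method of Lan and Zhang [11] takes $O(\varepsilon^{-1/2})$ iterations of $Q$ gradients each.

The closest algorithms are the gradient sliding methods [10], which evaluate the terms of a sum at different rates. The method in [8] treats two terms, one of which may be nonconvex. The method in [9] treats $K$ convex terms at the price of a factor $6^K$. Neither covers a sparse-grid hierarchy, whose increments are indefinite and whose depth grows as $\varepsilon\to0$.

We prove three results.

1. For generic continuous coefficients, the positivity assumption of [7] fails on every sparse grid with a negative weight once $\alpha$ is small (Theorem 3.1).
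2. If $f$ is convex in $z$ with Lipschitz Hessians and $\mathcal Z_{\rm ad}$ is bounded, each level can nevertheless be visited at its own accelerated rate. The error bound has an absolute constant for every convex risk measure (Theorem 5.4).
3. For coherent risk measures, and costs whose first three control derivatives lie in a given smoothness class, the optimal deterministic cost is that of *one deterministic optimization plus one risk evaluation*. This holds up to a constant whenever the sampling error decays at an algebraic rate $\nu\neq2$ (Theorem 7.1). The exception is necessary (Proposition 7.3).

For example, with finitely many parameters and a bounded control set, the conditional value-at-risk (CVaR) or the worst case of an elliptic tracking cost can be minimized with $O(\varepsilon^{-1/2})$ PDE solves in total. The constant is independent of $\alpha\ge0$ and of the risk level. We count only PDE solves. For nonlinear $\mathcal R$, each iteration also solves a convex subproblem that involves no PDE, and we assume that it does so exactly.

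Several ingredients are borrowed. Separate proximal centers for separate terms appear in [9, 10], and our center update is a form of Tseng's correction [20]. Linearizing inside the risk measure follows [11, 15], and using convexity only at averaged iterates follows [4]. The new step is to combine these in one loop, with a prediction and a delayed correction on each level, so that the errors of indefinite levels add instead of compounding.

Section 2 states the problem. Section 3 treats negative weights and signed hierarchies. Section 4 gives the algorithm, and Section 5 proves the error bound. Section 6 counts PDE solves, Section 7 proves optimality, and Section 8 concludes. Levels run from $k=1$ (coarsest) to $k=K$ (finest), and $t$ counts iterations.

**2. Problem Formulation.** Let $\Gamma$ be a compact metric space and $\mathcal Z$ a real Hilbert space. We write $f(z)=f(z,\cdot)$, and $\langle\pi,g\rangle=\int_\Gamma g\,d\pi$ for a signed measure $\pi$. Primes and gradients refer to $z$.

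**ASSUMPTION 2.1.** *The set $\mathcal Z_{\rm ad}\subset\mathcal Z$ is nonempty, closed and convex, with diameter at most $R>0$. The penalty $\psi:\mathcal Z\to\mathbb R$ is convex and continuous. Each $f(\cdot,y)$ is convex on $\mathcal Z_{\rm ad}$ and twice continuously differentiable near it, and each $f(z)$ is continuous on $\Gamma$. Moreover,*

$$\mathcal R(g)=\sup_{\pi\in\mathfrak A}\,\{\langle\pi,g\rangle-\beta(\pi)\},$$

*where $\mathfrak A$ is a nonempty set of probability measures on $\Gamma$ and $\beta:\mathfrak A\to[0,\infty)$.*

This is the dual form of a convex risk measure. We call $\mathcal R$ *coherent* if $\beta=0$. The expected value, CVaR and $\max_{y\in\Gamma}$ are coherent.

A *query* at $(z,h,y)$ returns $f(z,y)$, $\nabla f(z,y)$ and $\nabla^2f(z,y)h$. It costs four deterministic PDE solves: the state equation, the adjoint equation and two sensitivity equations.

Our model problem is elliptic tracking. Let $D\subset\mathbb R^d$ be a bounded domain, $\Gamma=[-1,1]^M$ and $\mathcal Z=L^2(D)$. Let $\mathcal C$ be the open set of all $c=(c_0,\dots,c_M)\in C(\overline D)^{M+1}$ such that

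$$\kappa(x,y)=c_0(x)+\sum_{m=1}^My_mc_m(x)>0\quad\text{on }\overline D\times\Gamma .$$

Let $\mathbf S(y)z=u\in H_0^1(D)$ solve $-\nabla\cdot(\kappa(\cdot,y)\nabla u)=z$. Given $\bar w\in L^2(D)$, set

$$f(z,y)=\tfrac12\|\mathbf S(y)z-\bar w\|_{L^2(D)}^2. \tag{2.1}$$

**3. Hierarchical Sampling with Negative Weights.** We first show that negative weights destroy convexity for (2.1). We then identify the properties of a hierarchy that survive.

**3.1. Loss of Convexity.** A quadrature rule with distinct nodes $y_i$ and weights $\omega_i$ produces the objective function

$$\widehat J_\omega(z)=\sum_i\omega_if(z,y_i)+\frac\alpha2\|z\|^2.$$

**THEOREM 3.1.** *Fix a countable family of quadrature rules, for example all sparse grids built on given one-dimensional rules. There is a dense $G_\delta$ set of coefficients $c\in\mathcal C$ with the following property. For each rule in the family that has a negative weight, there exists $\alpha_0>0$ such that $\widehat J_\omega$, with $f$ as in (2.1), is nonconvex and unbounded below on $L^2(D)$ for all $\alpha<\alpha_0$.*

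*Proof.* Fix a rule with $\omega_1<0$. The conclusion holds for this rule if

$$\sum_i\omega_i\|\mathbf S(y_i)z\|^2<0\quad\text{for some }z\in L^2(D). \tag{3.1}$$

Condition (3.1) is open in $c$. By Baire's theorem, it suffices to show that it is dense. We use the correctors of a layered medium [3].

After an arbitrarily small change, $c$ equals a constant $\bar c$ on a ball $B\subset D$. Put $\hat y_i=(1,y_i)$. The vectors $\hat y_i/(\bar c\cdot\hat y_i)$ are distinct. Hence there is an arbitrarily small $b\in\mathbb R^{M+1}$ for which the numbers $\lambda_i=(b\cdot\hat y_i)/(\bar c\cdot\hat y_i)$ are distinct. The coefficients $c+b\cos(jx_1)$, $j\in\mathbb N$, lie in $\mathcal C$ with ellipticity bounds independent of $j$. Let $\mathbf S_j$ be their solution operators. On $B$, the diffusion coefficient at $y_i$ is $\kappa_i(jx_1)$, where

$$\kappa_i(\xi)=(\bar c\cdot\hat y_i)(1+\lambda_i\cos\xi).$$

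Set $\iota_1=1$ and $\iota_i=0$ for $i\ne1$. Since the $\lambda_i$ are distinct, the functions $1/\kappa_i$ are linearly independent. Their span therefore contains a function $\zeta$ with $\int_0^{2\pi}(\zeta-\iota_i)/\kappa_i\,d\xi=0$ for all $i$. Thus there are smooth periodic functions $\chi_i$ with $\kappa_i\chi_i'=\zeta-\iota_i$.

Choose $0\ne\phi\in C_c^\infty(B)$, and define

$$z_0=-\partial_1\phi,\qquad z_j=-\partial_1\big(\phi\,\zeta(jx_1)\big),\qquad v_{ij}=j^{-1}\phi\,\chi_i(jx_1).$$

Direct differentiation gives $-\nabla\cdot(\kappa_i(jx_1)\nabla v_{ij})=z_j-\iota_iz_0+O(1/j)$ in $H^{-1}(D)$. Since $\|v_{ij}\|_{L^2}=O(1/j)$,

$$\mathbf S_j(y_i)z_j=\iota_i\,\mathbf S_j(y_i)z_0+O(1/j)\quad\text{in }L^2(D).$$

Finally, $\|\mathbf S_j(y_1)z_0\|\,\|z_0\|\ge\langle\mathbf S_j(y_1)z_0,z_0\rangle\ge\|z_0\|_{H^{-1}}^2/\max\kappa$, which is bounded away from zero. Hence $z_j$ satisfies (3.1) for large $j$. $\square$

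The number $\alpha_0$ depends on the rule. The linear example in [7, §7.1] does not show this effect because its Hessian depends on only one parameter. On that Hessian, the sparse grid reduces to a one-dimensional rule with positive weights.

**3.2. Signed Hierarchies.** We identify a vector in $\mathbb R^N$, for a finite set $N\subset\Gamma$, with a signed measure on $N$.

**ASSUMPTION 3.2.** *There are finite sets $N_k\subset\Gamma$ with $Q_k=|N_k|\ge1$, and weights $\mu_k^\pi\in\mathbb R^{N_k}$ bounded uniformly in $\pi\in\mathfrak A$, for $k=1,\dots,K$. There are constants $L_k>0$ and $L_k',\tau_0,\tau_1\ge0$ such that, on $\mathcal Z_{\rm ad}$ and for all $\pi\in\mathfrak A$:*

1. *the Hessian of $z\mapsto\langle\mu_k^\pi,f(z)\rangle$ has norm at most $L_k$ and is $L_k'$-Lipschitz;*
2. *the residual $r^\pi(z)=\langle\pi-\sum_k\mu_k^\pi,f(z)\rangle$ satisfies $|r^\pi|\le\tau_0$ and is $\tau_1$-Lipschitz.*

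Assumption 3.2 follows from scalar error bounds. Let $\mathcal F\subset C(\Gamma)$ be a normed space with $\|g\|_\infty\le\|g\|_{\mathcal F}$ and $\|1\|_{\mathcal F}=1$. Suppose each $f(\cdot,y)$ is three times continuously differentiable, and

$$\|f^{(j)}(z)[h_1,\dots,h_j]\|_{\mathcal F}\le G\qquad(0\le j\le3,\ z\in\mathcal Z_{\rm ad},\ \|h_i\|\le1). \tag{3.2}$$

**LEMMA 3.3.** *Let (3.2) hold. Set $\omega_0^\pi=0$ and $\gamma_0=1$. Suppose $\omega_k^\pi$ are rules with weights bounded uniformly in $\pi$, that $N_k$ contains the nodes of $\omega_k^\pi$ and $\omega_{k-1}^\pi$, and that*

$$|\langle\pi-\omega_k^\pi,g\rangle|\le\gamma_k\|g\|_{\mathcal F}\qquad\forall g\in\mathcal F,\ \pi\in\mathfrak A,$$

*with $\gamma_k>0$. Then Assumption 3.2 holds with $\mu_k^\pi=\omega_k^\pi-\omega_{k-1}^\pi$, $L_k=L_k'=G(\gamma_k+\gamma_{k-1})$ and $\tau_0=\tau_1=G\gamma_K$.*

*Proof.* As functionals on $\mathcal F$, $\mu_k^\pi$ and $\pi-\omega_K^\pi$ have norms at most $\gamma_k+\gamma_{k-1}$ and $\gamma_K$. Apply them to the functions in (3.2), and integrate along segments to obtain the Lipschitz bounds. $\square$

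For sparse grids, let $\Gamma=[-1,1]^M$. Let $\mathcal F$ consist of the functions with continuous mixed derivatives up to order $\ell$ in each variable, normed by the largest supremum norm of these derivatives. By [1, Thm. 8], the Clenshaw–Curtis Smolyak interpolant $I$ with $Q$ nodes satisfies

$$\|g-Ig\|_\infty\le C_{M,\ell}\,Q^{-\ell}(1+\log Q)^{(\ell+2)(M-1)+1}\|g\|_{\mathcal F}.$$

Let $I_k$ be the largest such interpolant with at most $2^k$ nodes, and define $\langle\omega_k^\pi,g\rangle=\langle\pi,I_kg\rangle$. The grids are nested, and consecutive grid sizes have bounded ratio. Hence Lemma 3.3 applies to every risk measure with

$$Q_k\le2^k,\qquad\gamma_k=C_{M,\ell,\nu}\,2^{-\nu k}\qquad\text{for any }0<\nu<\ell. \tag{3.3}$$

**3.3. The Discrete Risk Functional.** Let $F_k(z)\in\mathbb R^{N_k}$ be the restriction of $f(z)$ to $N_k$, and let $F=(F_1,\dots,F_K)$. For $X=(X_1,\dots,X_K)$, write $\langle\mu,X\rangle=\sum_k\langle\mu_k,X_k\rangle$ and define

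$$\Phi(X)=\sup_{\pi\in\mathfrak A}\{\langle\mu^\pi,X\rangle-\beta(\pi)\}.$$

The function $\Phi$ is finite and convex, although $\Phi\circ F$ need not be convex. By Assumption 3.2,

$$|\Phi(F(z))-\mathcal R(f(z))|\le\tau_0. \tag{3.4}$$

Let $\mathfrak M$ be the closed convex hull of $\{\mu^\pi:\pi\in\mathfrak A\}$. Define the seminorms $|X_k|_k=\max_{\mu\in\mathfrak M}|\langle\mu_k,X_k\rangle|$.

**LEMMA 3.4.** *Let Assumptions 2.1 and 3.2 hold. Every subgradient of $\Phi$ lies in $\mathfrak M$, and $\Phi(X+Y)\le\Phi(X)+\sum_k|Y_k|_k$. For each $\mu\in\mathfrak M$, Assumption 3.2.1 holds with $\mu_k$ in place of $\mu_k^\pi$, and $\varphi=\langle\mu,F(\cdot)\rangle$ satisfies*

$$\varphi(x)-\varphi(u)\le\langle\nabla\varphi(x),x-u\rangle+2\tau_1\|x-u\|\qquad\forall x,u\in\mathcal Z_{\rm ad}. \tag{3.5}$$

*Proof.* We have $\Phi(X+Y)-\Phi(X)\le\max_{\mu\in\mathfrak M}\langle\mu,Y\rangle$ for all $Y$. This gives the second claim and, by separation, the first.

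The remaining claims are closed convex conditions on $\mu$, so we may take $\mu=\mu^\pi$. Then $\varphi+r^\pi=\langle\pi,f(\cdot)\rangle$ is convex. For $0<\theta\le1$, it follows that

$$\theta^{-1}\big(\varphi(x+\theta(u-x))-\varphi(x)\big)\le\varphi(u)-\varphi(x)+2\tau_1\|u-x\|.$$

Letting $\theta\to0$ proves (3.5). $\square$

**4. A Multirate Solver in Sample Space.** Choose positive integers $T_1,\dots,T_K$, and set

$$T=\max_kT_k,\quad A_t=t^3,\quad a_t=A_t-A_{t-1},\quad B_k=\lceil T/T_k\rceil,\quad\eta_k=81L_kB_k^2T.$$

Level $k$ divides $\{1,\dots,T\}$ into $T_k$ consecutive nonempty *blocks* of length at most $B_k$. The blocks of different levels need not be aligned. Each level has a center $p_k\in\mathcal Z_{\rm ad}$, which is fixed during each of its blocks.

Suppose $t$ lies in the block $\{s+1,\dots,s'\}$ of level $k$, and let $x_s$ be the iterate at the start of that block. Set

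$$\bar a_k=A_{s'}-A_s,\qquad w_k=p_k-x_s,\qquad\theta_{t,k}=1-A_s/A_t.$$

Level $k$ predicts that $x_t$ will be $x_s+\theta_{t,k}w_k$. It replaces $F_k$ with the affine model

$$m_{t,k}(x)=F_k(x_s)+F_k'(x_s)(x-x_s)+\theta_{t,k}F_k''(x_s)[w_k,x-x_s]-\tfrac12\theta_{t,k}^2F_k''(x_s)[w_k,w_k]. \tag{4.1}$$

The first two terms correspond to the coarse-grid correction of MG/OPT. The last two move the linearization point along the predicted path. One query per node determines (4.1) for the whole block. We write $m_t=(m_{t,1},\dots,m_{t,K})$.

---

**Algorithm 1:** Multirate collocation. Given $x_0\in\mathcal Z_{\rm ad}$, set $p_k=x_0$ for all $k$. For $t=1,\dots,T$, perform the following steps. Then return $x_T$.

**Prediction:** For each level $k$ whose block begins at $t=s+1$, query $(x_s,w_k,y)$ for all $y\in N_k$.

**Step:** Compute

$$z_t=\arg\min_{z\in\mathcal Z_{\rm ad}}\ \frac{A_t}{a_t}\Phi\Big(m_t\Big(\frac{A_{t-1}x_{t-1}+a_tz}{A_t}\Big)\Big)+\psi(z)+\sum_k\frac{\eta_k}{2\bar a_k}\|z-p_k\|^2 \tag{4.2}$$

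and a multiplier $\mu_t$ satisfying (4.3) below. Set $x_t=(A_{t-1}x_{t-1}+a_tz_t)/A_t$. On each level, record the prediction error $d_{t,k}=x_t-x_s-\theta_{t,k}w_k$.

**Correction:** For each level $k$ whose block $\mathcal I=\{s+1,\dots,s'\}$ ends at $t$, set $h_y=\sum_{j\in\mathcal I}a_j\mu_{j,k}(y)d_{j,k}$ and query $(x_s,h_y,y)$ for all $y\in N_k$. Update

$$p_k\leftarrow{\rm Proj}_{\mathcal Z_{\rm ad}}\Big(\frac1{\bar a_k}\sum_{j\in\mathcal I}a_jz_j-\frac1{\eta_k}\sum_{y\in N_k}\nabla^2f(x_s,y)h_y\Big).$$

---

The objective function in (4.2) is continuous and strongly convex whatever the signs of the weights, so $z_t$ exists. By the subdifferential sum and chain rules, there is $\mu_t\in\partial\Phi(m_t(x_t))$ such that

$$\psi(z_t)-\psi(u)+\sum_k\Big\langle g_{t,k}+\frac{\eta_k}{\bar a_k}(z_t-p_k),\,z_t-u\Big\rangle\le0\qquad\forall u\in\mathcal Z_{\rm ad}, \tag{4.3}$$

where $g_{t,k}$ is the gradient of the affine function $\langle\mu_{t,k},m_{t,k}(\cdot)\rangle$. For the expected value, $\Phi$ is linear and (4.2) is an ordinary proximal step. In all cases, Algorithm 1 makes $2\sum_kQ_kT_k$ queries.

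**5. Convergence Analysis for Algorithm 1.** Assumptions 2.1 and 3.2 hold throughout this section. We first bound the prediction error on one block. We then show that the proximal term of the same level absorbs the resulting errors in the values and gradients of the model. Finally, we sum over blocks and levels.

For the three lemmas, fix a level and one of its blocks $\mathcal I=\{s+1,\dots,s'\}$, and omit the index $k$. Sums run over $t\in\mathcal I$. Define

$$v_t=z_t-p,\qquad V=\frac1{\bar a}\sum a_t\|v_t\|^2,\qquad\vartheta=\frac{\bar a}{A_{s'}},\qquad d_s=0.$$

Since $A_t(x_t-x_s)=\sum_{j=s+1}^ta_j(z_j-x_s)$ and $\theta_t\le\vartheta\le1$, we have

$$A_td_t=\sum_{j=s+1}^ta_jv_j\qquad\text{and}\qquad\|x_t-x_s\|\le\vartheta R. \tag{5.1}$$

We will use the following identity. If $H$ is a symmetric bilinear form, $\Omega_t=\Omega_{t-1}+a_t$, and $\Omega_t\xi_t=\Omega_{t-1}\xi_{t-1}+a_tv_t$, then

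$$\Omega_tH[\xi_t,\xi_t]-\Omega_{t-1}H[\xi_{t-1},\xi_{t-1}]=2a_tH[\xi_t,v_t]-a_tH[\xi_t,\xi_t]-\Omega_{t-1}H[\xi_t-\xi_{t-1},\xi_t-\xi_{t-1}]. \tag{5.2}$$

To verify it, expand $H[\xi_{t-1},\xi_{t-1}]$ about $\xi_t$ and use $\Omega_{t-1}(\xi_t-\xi_{t-1})=a_t(v_t-\xi_t)$.

**LEMMA 5.1.** *The prediction errors satisfy*

$$\sum a_t\|d_t\|^2\le4\vartheta^2\bar aV,\qquad\sum a_t\|d_t\|\|v_t\|\le2\vartheta\bar aV,$$

$$A_{s'}\|d_{s'}\|^2+\sum a_t\|d_t\|^2+\sum A_{t-1}\|d_t-d_{t-1}\|^2\le4\vartheta\bar aV.$$

*Proof.* The first bound is a weighted Hardy inequality. Sum (5.2) with $H$ the inner product, $\Omega_t=A_t-A_s$, $\xi_t=d_t/\theta_t$ and $\xi_s=0$. This gives $\sum a_t\|\xi_t\|^2\le2\sum a_t\langle\xi_t,v_t\rangle$, and hence $\sum a_t\|\xi_t\|^2\le4\bar aV$. Now use $\theta_t\le\vartheta$.

The second bound follows from the Cauchy–Schwarz inequality. For the third, sum (5.2) with $\Omega_t=A_t$ and $\xi_t=d_t$. The quantity to be bounded then equals $2\sum a_t\langle d_t,v_t\rangle$. $\square$

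Next, let $b_t=F_k(x_t)-m_{t,k}(x_t)$ be the model error for $t\in\mathcal I$. With the convention $b_s=0$ within this block, define

$$\mathrm{Var}_{\mathcal I}=A_{s'}|b_{s'}|_k+\sum|A_tb_t-A_{t-1}b_{t-1}|_k.$$

Bounding this variation is what allows the multipliers $\mu_t$ to change arbitrarily from one iteration to the next.

**LEMMA 5.2.** *We have $\mathrm{Var}_{\mathcal I}\le4L\vartheta\bar aV+\frac56L'R^3\vartheta^2\bar a$.*

*Proof.* Let $\varrho$ be $F_k$ minus its second-order Taylor polynomial at $x_s$. Substituting $x_t-x_s=\theta_tw+d_t$ into (4.1) gives

$$b_t=\tfrac12F_k''(x_s)[d_t,d_t]+\varrho(x_t).$$

By Lemma 3.4, $|F_k''(x_s)[h,h']|_k\le L\|h\|\|h'\|$. By (5.2) and Lemma 5.1, the quadratic term therefore contributes at most $\frac L2(4+4)\vartheta\bar aV$ to the variation.

On the convex set $\{x\in\mathcal Z_{\rm ad}:\|x-x_s\|\le\vartheta R\}$, Taylor's theorem gives

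$$|\langle\mu_k,\varrho(x)\rangle|\le\tfrac16L'\vartheta^3R^3,\qquad\|\nabla\langle\mu_k,\varrho\rangle(x)\|\le\tfrac12L'\vartheta^2R^2\qquad\forall\mu\in\mathfrak M. \tag{5.3}$$

Since $A_{t-1}\|x_t-x_{t-1}\|=a_t\|z_t-x_t\|\le a_tR$, we obtain

$$|A_t\varrho(x_t)-A_{t-1}\varrho(x_{t-1})|_k\le a_t|\varrho(x_t)|_k+A_{t-1}|\varrho(x_t)-\varrho(x_{t-1})|_k\le\tfrac23a_tL'\vartheta^2R^3.$$

The terminal term satisfies $A_{s'}|\varrho(x_{s'})|_k\le\frac16\bar aL'\vartheta^2R^3$. Adding these bounds proves the lemma. $\square$

**LEMMA 5.3.** *Let $G_t=\nabla\langle\mu_{t,k},F_k\rangle(x_t)$, and let $p^+$ be the corrected center. For all $u\in\mathcal Z_{\rm ad}$,*

$$\sum a_t\Big\langle G_t-g_t-\frac\eta{\bar a}v_t,z_t-u\Big\rangle+\mathrm{Var}_{\mathcal I}\le\frac\eta2\big(\|p-u\|^2-\|p^+-u\|^2\big)+\frac43L'R^3\vartheta^2\bar a.$$

*Proof.* Put $e_t=\nabla^2\langle\mu_{t,k},F_k\rangle(x_s)d_t$, so that $\|e_t\|\le L\|d_t\|$. By (4.1),

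$$G_t-g_t=e_t+\nabla\langle\mu_{t,k},\varrho\rangle(x_t).$$

By (5.3), the last term contributes at most $\frac12L'R^3\vartheta^2\bar a$ to the sum.

Let $q_t=z_t-(\bar a/\eta)e_t$. Expanding the squares shows that

$$\langle\bar ae_t-\eta v_t,z_t-u\rangle=\frac\eta2\big(\|p-u\|^2-\|q_t-u\|^2-\|v_t\|^2\big)+\frac{\bar a^2}{2\eta}\|e_t\|^2.$$

The correction step sets $p^+={\rm Proj}_{\mathcal Z_{\rm ad}}(\bar a^{-1}\sum a_tq_t)$. Hence $\|p^+-u\|^2\le\bar a^{-1}\sum a_t\|q_t-u\|^2$. Average the preceding identity with weights $a_t/\bar a$, and apply Lemma 5.1. With $\lambda=L\vartheta\bar a$, this gives

$$\sum a_t\Big\langle e_t-\frac\eta{\bar a}v_t,z_t-u\Big\rangle\le\frac\eta2\big(\|p-u\|^2-\|p^+-u\|^2\big)+\Big(\frac{2\lambda^2}\eta-\frac\eta2\Big)V.$$

Lemma 5.2 adds $4\lambda V+\frac56L'R^3\vartheta^2\bar a$. Since

$$\bar a\le3(s'-s)(s')^2, \tag{5.4}$$

we have $\lambda=L\bar a^2/(s')^3\le9LB^2T=\eta/9$. Thus $4\lambda+2\lambda^2/\eta\le\frac{38}{81}\eta<\frac\eta2$, and the terms containing $V$ can be dropped. $\square$

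**THEOREM 5.4.** *Let Assumptions 2.1 and 3.2 hold, and set $\delta_k=L_kR^2+L_k'R^3$. For any $K$ and any positive integers $T_1,\dots,T_K$, the output of Algorithm 1 satisfies*

$$\widehat J(x_T)-\inf_{\mathcal Z_{\rm ad}}\widehat J\le162\sum_{k=1}^K\frac{\delta_k}{T_k^2}+2\tau_0+4\tau_1R. \tag{5.5}$$

*If $\mathcal R$ is an expected value, then $2\tau_0$ may be replaced by $\tau_1R$.*

*Proof.* Fix $u\in\mathcal Z_{\rm ad}$. Let $X_t=m_t(x_t)=F(x_t)-b_t$, where $b_t$ now collects the model errors of all levels. Set $X_0=F(x_0)$, $b_0=0$ and $\varphi_t=\langle\mu_t,F(\cdot)\rangle$. Since $\mu_t\in\partial\Phi(X_t)$,

$$\begin{aligned}
&A_t\Phi(X_t)-A_{t-1}\Phi(X_{t-1})-a_t\Phi(F(u))\\
&\quad\le A_{t-1}\big(\varphi_t(x_t)-\varphi_t(x_{t-1})\big)+a_t\big(\varphi_t(x_t)-\varphi_t(u)\big)-\langle\mu_t,A_tb_t-A_{t-1}b_{t-1}\rangle\\
&\quad\le a_t\sum_k\langle G_{t,k},z_t-u\rangle+4a_t\tau_1R+\sum_k|A_tb_{t,k}-A_{t-1}b_{t-1,k}|_k.
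\end{aligned}$$

The second inequality uses (3.5) and $A_{t-1}(x_t-x_{t-1})=a_t(z_t-x_t)$.

Add $a_t$ times (4.3), and sum over $t$. By convexity, $A_T\psi(x_T)\le\sum_ta_t\psi(z_t)$. By Lemma 3.4, $\Phi(F(x_T))\le\Phi(X_T)+\sum_k|b_{T,k}|_k$. Moreover, the triangle inequality at the first index of each block gives

$$A_T|b_{T,k}|_k+\sum_{t=1}^T|A_tb_{t,k}-A_{t-1}b_{t-1,k}|_k\le\sum_{\mathcal I}\mathrm{Var}_{\mathcal I},$$

where $\mathcal I$ runs over the blocks of level $k$. Writing $\widetilde J=\Phi\circ F+\psi$, we conclude that

$$A_T\big(\widetilde J(x_T)-\widetilde J(u)-4\tau_1R\big)\le\sum_k\sum_{\mathcal I}\Big(\sum_{t\in\mathcal I}a_t\Big\langle G_{t,k}-g_{t,k}-\frac{\eta_k}{\bar a_k}(z_t-p_k),z_t-u\Big\rangle+\mathrm{Var}_{\mathcal I}\Big).$$

Apply Lemma 5.3. On each level, the distance terms telescope to at most $\eta_kR^2/2$. By (5.4), $\vartheta^2\bar a=\bar a^3/(s')^6\le27B_k^2(s'-s)$, and these numbers sum to at most $27B_k^2T$. Therefore

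$$\widetilde J(x_T)-\widetilde J(u)\le4\tau_1R+\sum_k\Big(\frac{81}2L_kR^2+36L_k'R^3\Big)\frac{B_k^2}{T^2}.$$

Now $B_k/T\le2/T_k$ and (3.4) give (5.5). If $\mathfrak A=\{\pi\}$, then $\widehat J-\widetilde J=r^\pi$, which varies by at most $\tau_1R$ on $\mathcal Z_{\rm ad}$. This proves the last claim. $\square$

**6. Computational Work.** The bound (5.5) is a sum over levels, like the variance of a multilevel Monte Carlo estimator. We allocate visits in the same way that samples are allocated in [5].

**PROPOSITION 6.1.** *Let Assumptions 2.1 and 3.2 hold, let $\varepsilon>0$, and set $\Lambda=\sum_k(Q_k^2\delta_k)^{1/3}$. Algorithm 1 attains the error $\varepsilon+2\tau_0+4\tau_1R$ with at most*

$$2\sum_kQ_k+26\,\Lambda^{3/2}\varepsilon^{-1/2}$$

*queries. For an expected value, $2\tau_0$ may again be replaced by $\tau_1R$.*

*Proof.* Take $T_k=\lceil(162\Lambda/\varepsilon)^{1/2}(\delta_k/Q_k)^{1/3}\rceil$ in Theorem 5.4. $\square$

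**ASSUMPTION 6.2.** *Assumption 2.1 holds. There are $\nu,C_0>0$ such that, for every $K$, Assumption 3.2 holds with $Q_k\le2^k$, $L_k,L_k'\le C_02^{-\nu k}$ and $\tau_0,\tau_1\le C_02^{-\nu K}$.*

In the next two results, $C$ depends only on $\nu$, $C_0$ and $R$.

**COROLLARY 6.3.** *Let Assumption 6.2 hold and $0<\varepsilon\le1/2$. Algorithm 1 attains the error $\varepsilon$ with at most*

$$C\varepsilon^{-1/2}\quad(\nu>2),\qquad C\varepsilon^{-1/2}|\log\varepsilon|^{3/2}\quad(\nu=2),\qquad C\varepsilon^{-1/\nu}\quad(\nu<2)$$

*queries.*

*Proof.* Let $K\ge1$ be minimal with $(2+4R)C_02^{-\nu K}\le\varepsilon/2$. Then $\sum_kQ_k\le C\varepsilon^{-1/\nu}$ and $\Lambda\le C\sum_{k\le K}2^{(2-\nu)k/3}$. Apply Proposition 6.1 with $\varepsilon/2$. $\square$

A strongly convex penalty gives a bound on the error in the control.

**COROLLARY 6.4.** *Let Assumption 6.2 hold with $\nu\ne2$, and let $\psi-\frac\alpha2\|\cdot\|^2$ be convex, where $0<\alpha\le1$. For $0<\sigma\le R/2$, restarts of Algorithm 1 find a point within distance $\sigma$ of the minimizer $z_*$ with at most*

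$$C\big(\alpha^{-1/2}\log(R/\sigma)+(\alpha\sigma^q)^{-1/\nu}\big)$$

*queries. Here $q=1$ for an expected value and $q=2$ in general.*

*Proof.* Let $R_j=2^{-j}R$, and suppose $\|x-z_*\|\le R_j$. Run Algorithm 1 on $\{z\in\mathcal Z_{\rm ad}:\|z-x\|\le R_j\}$ to the accuracy $\alpha R_j^2/8$. By strong convexity, the output is within $R_{j+1}$ of $z_*$.

This set has diameter at most $2R_j$, so $\delta_k\le C2^{-\nu k}R_j^2$. Choose $K_j\geq1$ minimal with $2^{-\nu K_j}\le c\,\alpha R_j^q$. For a sufficiently small $c=c(C_0,R)$, the discretization terms in Theorem 5.4 are then at most $\alpha R_j^2/16$. By Proposition 6.1, the stage costs at most

$$C2^{K_j}+C\alpha^{-1/2}\Big(\sum_{k\le K_j}2^{(2-\nu)k/3}\Big)^{3/2}.$$

The second term is at most $C\alpha^{-1/2}$ if $\nu>2$, and at most $C2^{K_j}$ if $\nu<2$. Since $2^{K_j}\le C(\alpha R_j^q)^{-1/\nu}$, summing over $\lceil\log_2(R/\sigma)\rceil$ stages proves the bound. $\square$

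The first term has the order of the classical conjugate gradient bound for a single deterministic problem. In a fixed-grid solver, that term is multiplied by the size of the grid.

**COROLLARY 6.5.** *Consider (2.1) with any $c\in\mathcal C$, and let $\mathcal Z_{\rm ad}$, $\psi$ and $\mathcal R$ be as in Assumption 2.1. On Clenshaw–Curtis sparse grids, Algorithm 1 attains the error $\varepsilon\le1/2$ with $O(\varepsilon^{-1/2})$ PDE solves. The constant depends on $D$, $M$, $c$, $\bar w$ and $\mathcal Z_{\rm ad}$, but not on $\psi$ or $\mathcal R$.*

*Proof.* The differential operator is affine in $y$ and uniformly invertible, so $\mathbf S(y)$ has bounded derivatives of every order. Furthermore,

$$f'(z)h=\langle\mathbf Sz-\bar w,\mathbf Sh\rangle,\qquad f''(z)[h,h']=\langle\mathbf Sh,\mathbf Sh'\rangle,\qquad f'''=0.$$

Thus (3.2) holds with mixed smoothness $\ell=3$. Apply Lemma 3.3, (3.3) with $\nu=5/2$, and Corollary 6.3. $\square$

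This includes $\psi=0$ and the coefficients of Theorem 3.1.

**7. Optimality.** We now compare Algorithm 1 with all deterministic methods. Fix a coherent risk measure $\mathcal R$ and any space $\mathcal F$ as in Section 3.2.

Let $n(\delta)$ be the least number of adaptively chosen point values from which a deterministic method computes $\mathcal R(g)$ to within $\delta$ whenever $\|g\|_{\mathcal F}\le1$. We assume that $n(\delta)$ is finite for $\delta>0$. It is the cost of one risk evaluation.

Let $\mathcal Z$ be infinite dimensional, $\mathcal Z_{\rm ad}$ its closed unit ball, and $\psi=0$. Let $W(\varepsilon)$ be the least number of queries with which a deterministic method solves (1.1) to accuracy $\varepsilon$ for every $f$ satisfying Assumption 2.1 and (3.2) with $G=1$. This is a worst case over a class of costs. It gives no lower bound for an individual PDE.

**THEOREM 7.1.** *Let $0<\varepsilon\le1/9$ and $K=\lceil\log_2(40/\varepsilon)\rceil$. With an absolute constant $C$,*

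$$\max\Big\{n(9\varepsilon),\ \frac1{4\sqrt\varepsilon}-1\Big\}\le W(\varepsilon)\le\frac C{\sqrt\varepsilon}\Big(\sum_{k=1}^K\big(2^{-k}n(2^{-k})^2\big)^{1/3}\Big)^{3/2}. \tag{7.1}$$

*Suppose that either $n(\delta)=O(\delta^{-1/\nu})$ with $\nu>2$, or $n(\delta)\asymp\delta^{-1/\nu}|\log\delta|^b$ with $0<\nu<2$ and $b\in\mathbb R$. Then*

$$W(\varepsilon)\asymp\varepsilon^{-1/2}+n(\varepsilon)\qquad\text{as }\varepsilon\to0. \tag{7.2}$$

The proof converts an arbitrary method for evaluating the risk into signed quadrature rules. This adapts the Smolyak–Bakhvalov argument for linear functionals; see [18].

**LEMMA 7.2.** *Let $\delta>0$.*

1. *There is a set $N$ with $|N|\le n(\delta)$ and there are uniformly bounded weights $\omega^\pi\in\mathbb R^N$ such that $|\langle\pi-\omega^\pi,g\rangle|\le2\delta\|g\|_{\mathcal F}$ for all $\pi\in\mathfrak A$ and $g\in\mathcal F$.*
2. *For every set $N$ with $|N|<n(\delta)$, some $g$ with $\|g\|_{\mathcal F}\le1$ vanishes on $N$ and has $\mathcal R(g)>\delta$.*

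*Proof.* Let $N$ be the set sampled by an optimal method on the input zero. If $g$ is in the unit ball and vanishes on $N$, then $g$, $-g$ and $0$ produce the same output. Hence $\mathcal R(\pm g)\le2\delta$. Each $\pi\in\mathfrak A$ thus has norm at most $2\delta$ on the subspace of functions vanishing on $N$.

Extend this restriction to $\mathcal F$ with the same norm by the Hahn–Banach theorem. The difference between $\pi$ and the extension vanishes on the subspace, so it is a combination $\omega^\pi$ of evaluations on $N$. After discarding redundant nodes, these evaluations are linearly independent. The bound $\|\omega^\pi\|_{\mathcal F^*}\le1+2\delta$ then bounds the weights. This proves part 1.

Suppose part 2 fails for a set $N$. If $g_1,g_2$ are in the unit ball and agree on $N$, then

$$\mathcal R(g_1)-\mathcal R(g_2)\le2\mathcal R\big((g_1-g_2)/2\big)\le2\delta.$$

The midpoint of the range of risks consistent with the values on $N$ therefore has error at most $\delta$. This contradicts $|N|<n(\delta)$. $\square$

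*Proof of Theorem 7.1.* For the upper bound, apply Lemma 7.2.1 with $\delta=2^{-k}$, and then Lemma 3.3 with $\gamma_k=2^{1-k}$. Since $R=2$, we obtain

$$Q_k\le2n(2^{-k}),\qquad\delta_k\le72\cdot2^{-k},\qquad2\tau_0+4\tau_1R=20\cdot2^{-K}\le\varepsilon/2.$$

Use Proposition 6.1 with $\varepsilon/2$. The term $\sum_kQ_k$ is also bounded by the right-hand side of (7.1), because $2^{-k}\ge\varepsilon/80$ and $\sum_k\xi_k\le(\sum_k\xi_k^{2/3})^{3/2}$ for $\xi_k\ge0$.

For the first lower bound, let $\delta=9\varepsilon$, and suppose a method makes fewer than $n(\delta)$ queries. Fix a unit vector $e$, and let $\sigma(z)=(1+\langle z,e\rangle)/2\in[0,1]$. Run the method on $f_0(z,y)=-\delta\sigma(z)/4$. Take $g$ from Lemma 7.2.2 for the parameters that it samples, and set

$$f_1(z,y)=\big(g(y)/2-\delta/4\big)\sigma(z).$$

Both costs are admissible, and they produce the same output $\hat z$. The two errors are at least $(1-\sigma(\hat z))\delta/4$ and $\sigma(\hat z)\delta/4$. One of these is at least $\delta/8>\varepsilon$.

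The second lower bound is the classical chain construction [14, 15]. Suppose a method makes at most $m-1$ queries. For orthonormal vectors $v_1,\dots,v_m$, let

$$f(z,y)=\frac1{16}\sum_{i=1}^m\big(z^{(i-1)}-z^{(i)}\big)^2,\qquad z^{(0)}=m^{-1/2},\quad z^{(i)}=\langle z,v_i\rangle.$$

The Hessian has norm at most $1/2$, and the minimum value zero is attained at a unit vector. Hence $f$ is admissible.

Choose $v_i$ after the $i$th query is posed, orthogonal to the earlier $v_j$ and to all vectors $z,h$ submitted so far. The $i$th answer then involves only $v_1,\dots,v_i$, so these choices are consistent. Choose the remaining vectors orthogonal to the output $\hat z$ as well. Then $\hat z^{(m)}=0$, and the Cauchy–Schwarz inequality gives $f(\hat z,y)\ge1/(16m^2)$. Taking $m=W(\varepsilon)+1$ completes the proof of (7.1).

If $\nu>2$, the sum in (7.1) is bounded. If $\nu<2$, it is comparable to its last term, and $n(2^{-K})\asymp n(\varepsilon)\asymp n(9\varepsilon)$. This proves (7.2). $\square$

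The rate $\nu=2$ cannot be included in (7.2). The proof runs several chains at once and hides their links in rounds, as in [23].

**PROPOSITION 7.3.** *There are $\Gamma$, $\mathcal F$ and an expected value $\mathcal R$ for which $n(\delta)\asymp\delta^{-1/2}$, but $W(\varepsilon)\ge c\,\varepsilon^{-1/2}|\log\varepsilon|$ for some $c>0$ and all small $\varepsilon$.*

*Proof.* Let $\Gamma=\{0\}\cup\{1/j:j\ge1\}$ and $\mathcal F=C(\Gamma)$. Divide the nonzero points into sets $\Gamma_k$ of size $2^k$, $k\ge1$, and spread the mass $3\cdot4^{-k}$ uniformly over $\Gamma_k$. The optimal integration error from a set of nodes is the mass of its complement. Hence $n(\delta)\asymp\delta^{-1/2}$.

Fix $K$, and let $m_k=2^{K-k}$. For $y\in\Gamma_k$ with $k\le K$, define

$$f(z,y)=\frac1{16}\sum_{i=1}^{m_k}\mathbf 1_{U_{k,i}}(y)\big(z^{(k,i-1)}-z^{(k,i)}\big)^2,\qquad z^{(k,0)}=(Km_k)^{-1/2},\quad z^{(k,i)}=\langle z,v_{k,i}\rangle.$$

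Set $f=0$ for all other $y$. The vectors $v_{k,i}$ will be orthonormal. The unit vector $\sum_{k,i}(Km_k)^{-1/2}v_{k,i}$ makes every term vanish, so $f$ is admissible as before.

Group the queries with $y\in\Gamma_k$ into rounds of $2^{k-1}$. At the end of round $i\le m_k$, let $U_{k,i}$ be the set of points of $\Gamma_k$ not sampled in that round. It has mass at least $\frac32 4^{-k}$. At the same time, choose $v_{k,i}$ orthogonal to all vectors submitted or chosen so far. When the method stops, close all unfinished and remaining rounds, and choose their vectors orthogonal to the output as well.

These choices are consistent. During round $i$, term $i$ vanishes at the sampled parameters. The later terms contribute nothing to the answers, by orthogonality, and the earlier terms are already fixed.

Suppose the method makes at most $K2^{K-2}$ queries. Then at least $K/2$ of the sets $\Gamma_1,\dots,\Gamma_K$ receive fewer than $2^{K-1}=m_k2^{k-1}$ queries. For each such $k$, the output has $\hat z^{(k,m_k)}=0$, so $\Gamma_k$ contributes at least

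$$\frac1{16}\cdot\frac32\,4^{-k}\cdot\frac1{Km_k^2}=\frac{3\cdot4^{-K}}{32K}$$

to the error. Hence $W(\varepsilon)>K2^{K-2}$ whenever $\varepsilon<\frac3{64}4^{-K}$. Taking the largest such $K$ proves the claim. $\square$

**8. Conclusions.** For generic continuous coefficients and small control penalties, negative sparse-grid weights make the discretized elliptic control problem nonconvex. Algorithm 1 is unaffected, because it uses only the convexity of the original cost and the size of the increments between levels. Under the assumptions of Theorem 7.1, minimizing a coherent risk measure takes the same order of queries as one deterministic optimization together with one evaluation of the risk.

Several questions remain. At $\nu=2$, Corollary 6.3 and Proposition 7.3 differ by a factor $|\log\varepsilon|^{1/2}$. We do not know whether (7.2) holds without Lipschitz Hessians. For nonlinear risk measures, we have not bounded the arithmetic cost of (4.2). The analysis does not cover nonconvex costs, such as the Burgers example in [7], and we have not tested the algorithm numerically.
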